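# Dynamic pricing with finite inventories when demand changes arbitrarily between seasons

Claude

*Autonomous unpublished manuscript*

**Abstract**
A seller offers $x$ units of a perishable product in each of $n$ seasons, using $\kappa$ prices that may be randomized across customers. Demand is Poisson, and every season has its own unknown demand curve. The curves are non-increasing in price and fixed in advance, but otherwise arbitrary. Regret is measured against the best single-season policy in hindsight. For one unit, we prove that the minimax regret over all price sets and demand curves is $n^{3/4}$, up to logarithmic factors. The strategy attaining this rate is explicit, and for larger inventories it competes at the same rate with the best price calendar. For two or more units, no such uniform guarantee holds against inventory-dependent policies: for every $\delta>0$, regret $n^{1-\delta}$ is unavoidable in instances with $O(\log n)$ prices and demand rates polynomial in $n$. If the rates have a known bound $\Lambda$, however, then for every fixed inventory and every $\delta>0$ some strategy has regret at most $\mathrm{poly}(\Lambda)\sqrt{\log(\kappa+1)}\,n^{3/4+\delta}$ against all policies. This last result is non-constructive. It also holds in discrete time, with polynomial dependence on the season length.

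**Keywords** Dynamic pricing · Finite inventory · Non-identical seasons · Regret · Lower bounds

**Mathematics Subject Classification** 90B05 · 93E35 · 62C20 · 68Q32

## 1 Introduction

### 1.1 Background

In the model of Gallego and van Ryzin (1994), the best price for a perishable product depends on the remaining time and the remaining stock. This dependence matters most when the stock is small. One season then produces few sales, so the policy has to be learned over many seasons.

Den Boer and Zwart (2015) study this problem for a parametric demand curve. Avramidis and den Boer (2021) remove the parametric form, to protect the seller against mis-specification. They estimate one purchase probability per price, solve the resulting dynamic program, and obtain regret $O((n^2\log n)^{1/3})$ for a fixed price set.

Both papers assume that all seasons share one demand curve, and this can be a costly mis-specification too. Consider $T$ periods, $T$ units, and the prices $1$ and $1/3$. The low price always sells. The high price always sells in a random quarter of the seasons, and never in the others. The dynamic program for the average demand charges $1/3$ throughout and earns $T/3$ per season. Trying the high price once, and keeping it if it sells, earns $T/2-1/4$. Estimating the average more accurately does not reduce this loss.

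We ask whether a seller can learn to match the best policy when nothing relates the demand curves of different seasons. Treating each policy as an arm of a bandit is of little help. As Avramidis and den Boer (2021, Sect. 4.2) point out, their model has $\kappa^{Tx}$ policies.

### 1.2 Overview of contributions

We work with Poisson demand and a finite set of prices in $(0,1]$, which the seller may randomize across customers. The demand curves are non-increasing in price and do not react to the seller's decisions. A *table* sets the price as a function of time and stock, and a *calendar* sets it as a function of time alone. With one unit, every policy is a calendar.

1. **An explicit strategy.** Its regret against the best calendar is $O(xn^{3/4}\log^2n)$. The constant depends on neither the price set nor the demand rates (Theorem 1).
2. **A matching lower bound.** For $x=1$, regret $\Omega(n^{3/4}/\log n)$ is unavoidable in the worst case, even for independent and identically distributed (i.i.d.) seasons. The instances have $O(n^{1/4})$ prices and rates $O(n^{1/4})$ (Theorem 2).
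3. **A separation between one unit and two.** For every $x\ge2$ and $\delta>0$, regret $n^{1-\delta}$ against tables is unavoidable in instances with $O(\log n)$ prices and rates polynomial in $n$ (Theorem 3).
4. **A guarantee against all policies.** If the rates have a known bound $\Lambda$, then for fixed $x$ and $\delta>0$, regret $\mathrm{poly}(\Lambda)\sqrt{\log(\kappa+1)}\,n^{3/4+\delta}$ is attainable. The same holds in the model of Avramidis and den Boer with monotone demand, with $T$ in place of $\Lambda$. The proof is non-constructive (Theorem 4).

Thus every fixed inventory can be priced with vanishing average regret, with an exponent that does not deteriorate with the inventory. In the Poisson model, the polynomial dependence on $\Lambda$ can be removed if and only if there is a single unit.

### 1.3 Related literature

Bayesian models, such as those of Araman and Caldentey (2009) and Farias and Van Roy (2010), allow uncertain demand but take the prior as known. Bastani et al. (2022) learn a Gaussian prior across pricing problems without inventory constraints. Kwon et al. (2022) study episodic bandits with finitely many hidden types; their general bound is exponential in the smaller of the horizon and the number of types. For i.i.d. seasons, our benchmark is at least the Bayes-optimal revenue, and the prior on demand curves is unrestricted. Xu et al. (2025) and Zhang et al. (2026) let an adversary choose the inventory but keep the demand law fixed. Ma et al. (2021) analyze calendars, including high-to-low ones, under known demand.

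For one adversarial customer per round, Kleinberg and Leighton (2003) show that the regret exponent is $2/3$. Singla and Wang (2024) obtain that exponent for a sequence of independent buyers with fixed distributions, with polynomial dependence on the number of buyers; see also Gatmiry et al. (2024). The exponent $3/4$ occurs in bilateral trade (Cesa-Bianchi et al. 2023), where the reward is not observed. Here revenue is observed, and the lower bound has a different cause.

The closest antecedent of Theorem 4 is Castiglioni et al. (2026). They learn a fixed $d$-dimensional distribution function on a grid, from one-bit observations, with about $\epsilon^{-3}\log(1/\epsilon)^{O(d)}$ samples. Our Proposition 4 rests on the same sparsity phenomenon. Theorem 4 additionally handles arbitrary sequences of distributions, and uses the structure of a season to avoid exponential dependence on the number of customers.

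Several tools are borrowed. Concavity under Poisson sampling is used by Dughmi et al. (2011). Our weight update follows Auer et al. (2002). Shamir (2013) uses curvature to make experiments costly in a lower bound. Section 5 uses the tensor construction of Smolyak (1963), and the information-theoretic method of Russo and Van Roy (2016) in the minimax form of Bubeck et al. (2015).

*The remainder of this paper* Section 2 gives the model and Sect. 3 the strategy. Section 4 proves Theorems 1–3, and Sect. 5 proves Theorem 4.

*Notation* The letters $c$ and $C$ denote positive constants that may change between occurrences. They are absolute unless a subscript shows otherwise. We write $a\asymp b$ if $cb\le a\le Cb$. Total variation distance and Kullback–Leibler divergence are written TV and KL. The variable $N_h$ is Poisson with mean $h$. Symbols introduced in a proof are local to it.

## 2 Problem formulation

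**Basic elements** Each season is the time interval $[0,1]$ and starts with $x$ units. Unsold units are lost. We index the prices in decreasing order, $1\ge p_1>\dots>p_\kappa>0$, and put $w_j:=p_j-p_{j+1}$, where $p_{\kappa+1}:=0$. A *demand vector* satisfies $0\le\lambda_1\le\dots\le\lambda_\kappa<\infty$. We call $\lambda_\kappa$ its *market size*. The demand vectors $\lambda^1,\dots,\lambda^n$ of the seasons are fixed in advance and unknown to the seller, who knows $n$.

An *action* is a vector in $\mathcal A:=\{a\in[0,1]^\kappa:\sum_ia_i\le1\}$. It quotes $p_i$ to a customer with probability $a_i$. Unit vectors are ordinary posted prices, and $a=0$ shuts off demand. While stock remains, sales at price $p_i$ occur at rate $a_i\lambda_i$. The seller observes only the times and prices of sales.

A *policy* $\pi$ is a measurable rule that selects the action from the time and the earlier sales of the current season. Its expected revenue is $V^\pi(\lambda)$. Tables and calendars are policies, and the optimal policy for a known demand vector is a table. A *strategy* selects a policy for each season, possibly at random, using the earlier seasons.

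**Optimal calendars** The *allocation* of a calendar $a(\cdot)$ is $t:=\int_0^1a(u)\,du\in\mathcal A$. The *markdown calendar* with allocation $t$ posts $p_1$ for time $t_1$, then $p_2$ for time $t_2$, and so on. Define
$$H_j:=\sum_{i\le j}t_i\lambda_i,\qquad G(h):=\mathbb E\min\{x,N_h\},\qquad f_\lambda(t):=\sum_jw_jG(H_j).$$

**Proposition 1** (Concavity) *A calendar with allocation $t$ earns at most $f_\lambda(t)$, with equality for the markdown calendar. The function $f_\lambda$ is concave, and its gradient $g$ at $t$ satisfies*
$$g_i=\lambda_i\sum_{j\ge i}w_jG'(H_j)\ge0,\qquad\langle t,g\rangle\le x.\tag{1}$$

*Proof* Consider the Poisson process of purchase requests that the calendar would generate with unlimited stock. Revenue is the sum over $j$ of $w_j$ times the number of sales at $p_1,\dots,p_j$. This number is at most the minimum of $x$ and the number of requests at these prices. Equality holds for all $j$ when prices decrease over time. Concavity holds because $G'(h)=\mathbb P(N_h\le x-1)$ is decreasing. It implies $\langle t,g\rangle\le f_\lambda(t)-f_\lambda(0)\le x$. □

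In particular, $f_\lambda(t)$ is the expected sum of the $x$ highest prices among the requests.

**Performance measure** The *regret* of a strategy is
$$\mathcal R_n:=\sup_\pi\sum_{s=1}^nV^\pi(\lambda^s)-\mathbb E[\text{total revenue}].$$
Restricting the supremum to calendars or tables gives $\mathcal R_n^{\rm cal}\le\mathcal R_n^{\rm tab}\le\mathcal R_n$. All three coincide when $x=1$, because selling ends at the first sale. For identical seasons, $\mathcal R_n$ is the usual regret against the dynamic programming optimum.

## 3 Proposed pricing strategy

Proposition 1 suggests gradient ascent on the allocation. The gradient (1) multiplies the demand at a high price by the probability that stock survives the lower prices. A markdown calendar does not measure this product directly, because it posts the high price first. Our strategy therefore mixes the prices in a few seasons. The required product is then the sales intensity at the last instant of the season, which we estimate by extrapolation.

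Let
$$K:=1+\Big\lceil\frac{n^{1/4}}{\log^2n}\Big\rceil,\quad d:=\lceil10\log n\rceil,\quad b:=\frac1{8(x+d)},\quad B:=\frac{Kd^3}b,\quad\eta:=\frac1{6d^2BK^2}.$$
With $P_l$ the Legendre polynomials, put $k(v):=\sum_{l<d}(2l+1)P_l(1-2v)$ on $[0,1]$. Orthogonality and $|P_l|\le1=P_l(1)$ give
$$|k|\le d^2,\qquad\int_0^1k(v)Q(v)\,dv=Q(0)\quad\text{for polynomials }Q\text{ of degree below }d.\tag{2}$$

STRATEGY $\sigma$.

**Step 1** (Initialization). Keep only the lowest price in each interval $((l-1)/K,l/K]$ that contains a price. Relabel the $m\le K$ retained prices, and define the $w_j$ from them.

**Step 2** (Allocation). In season $s$, let $q$ be the probability vector with $q_i\propto\exp(\eta\sum_{r<s}\hat g_i^r)$. Set $t_i:=(1-1/K)q_i+1/(Km)$.

**Step 3** (Exploration). For $j=1,\dots,m$, with probability $w_j/K$, use the action $(t_1,\dots,t_j,0,\dots,0)$ throughout the season. Record the first $d$ sales in $[1-b,1]$, or all of them if there are fewer. Set
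$$\hat g_i^s:=\frac K{bt_i}\sum_uk\Big(\frac{1-u}b\Big),$$
where $u$ runs over the times of the recorded sales at price $p_i$.

**Step 4** (Exploitation). With the remaining probability, use the markdown calendar with allocation $t$, and set $\hat g^s:=0$.

The strategy needs no bound on the demand rates.

## 4 Performance analysis

### 4.1 Upper bound

**Theorem 1** *For every $x\ge1$, $n\ge2$, finite price set in $(0,1]$, and sequence of demand vectors, strategy $\sigma$ satisfies*
$$\mathcal R_n^{\rm cal}\le Cxn^{3/4}\log^2n.$$
*For $x=1$, this bounds the regret against all policies.*

Regret never exceeds $nx$, so we may assume that $n$ exceeds an absolute constant. We first analyze the gradient estimate.

**Proposition 2** (Estimation error) *Condition on the seasons before $s$, and let $g:=\nabla f_{\lambda^s}(t)$ on the retained prices. For all $i$,*
$$|\hat g_i^s|\le B/t_i,\qquad|\mathbb E\hat g_i^s-g_i|\le x/K,\qquad\mathbb E|\hat g_i^s|\le3d^2g_i+x/K.$$

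*Proof* The first bound follows from (2). Fix $j\ge i$, write $H:=H_j$, and consider exploration with index $j$. Stock remains at time $1-bv$ with probability $\phi(v):=G'((1-bv)H)$. Let $\psi(v)\le\phi(v)$ be the probability that, in addition, fewer than $d$ sales have been recorded by then.

Recorded sales at $p_i$ have mean intensity $t_i\lambda_i\psi$. So index $j$ contributes $w_j\lambda_i\int k\psi$ to $\mathbb E\hat g_i^s$, and at most $w_j\lambda_id^2\int\phi$ to $\mathbb E|\hat g_i^s|$. It contributes $w_j\lambda_i\phi(0)$ to $g_i$. Since $t_i\ge K^{-2}$, we have $\lambda_i\le K^2H$.

*Case $bH\le1$.* Here $\phi-\psi\le\mathbb P(N_1\ge d)\le1/d!$. Differentiating a Poisson expectation in its mean takes a forward difference, so $|\phi^{(d)}|\le2^d$. Taylor's theorem and (2) yield
$$\lambda_i\Big|\int k\psi-\phi(0)\Big|\le\frac{K^2d^2(2^d+1)}{b\,d!}\le\frac xK$$
for large $n$. Also $\phi\le e\,\phi(0)$, because $e^hG'(h)$ is non-decreasing.

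*Case $bH>1$.* Markov's inequality gives $G'(h)\le2^x\mathbb E2^{-N_h}=2^xe^{-h/2}$. Hence
$$\lambda_i\phi\le K^2H2^xe^{-H/4}\le3K^2e^{-d}.$$
All three contributions are then at most $w_jx/(2K)$ in absolute value.

Summing over $j$, with $\sum_jw_j\le1$, completes the proof. □

*Proof of Theorem 1* **Step 1.** Move the time allocated to each discarded price to the retained price in its interval. By monotonicity of demand, we can couple the processes so that every request persists, at a price lower by at most $1/K$. This costs at most $x/K$ per season. Exploration costs at most another $x/K$ per season in expectation.

Let $\Gamma:=\max_i\mathbb E\sum_sg_i^s$ and $S:=\mathbb E\sum_s\langle t^s,g^s\rangle\le nx$. Concavity gives
$$\mathcal R_n^{\rm cal}\le2nx/K+\Gamma-S.$$

**Step 2.** We have $|\eta\hat g_i^s|\le\eta BK^2\le1$. Apply $e^z\le1+z+z^2$ to the successive ratios of the sums of the weights. For each $i$, this gives
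$$\sum_s\hat g_i^s\le\frac{\log K}\eta+\sum_s\langle q^s,\hat g^s\rangle+\eta\sum_{s,l}q_l^s(\hat g_l^s)^2.$$
Now $q_l\le t_l/(1-1/K)\le2t_l$, so $q_l\hat g_l^2\le2B|\hat g_l|$. By Proposition 2, the last term has expectation at most
$$2\eta BK(3d^2\Gamma+nx/K)\le\Gamma/K+nx/K.$$
Taking expectations of the other terms as well,
$$(1-1/K)\Gamma\le\frac{\log K}\eta+\frac S{1-1/K}+\frac{3nx}K.$$
Since $K\ge2$, it follows that $\Gamma-S\le12nx/K+2\eta^{-1}\log K$. Finally, $\eta^{-1}\log K\le CxK^3\log^7n$, and the choice of $K$ gives the theorem. □

### 4.2 Strength of bound

Both lower bounds draw the seasons independently from a distribution that the seller does not know. A lower bound on the expected regret then also holds for some deterministic sequence.

**Theorem 2** *Let $x=1$. For every sufficiently large $n$ there is a set of $O(n^{1/4})$ prices such that every strategy has*
$$\mathbb E\mathcal R_n\ge c\,n^{3/4}/\log n$$
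*for some distribution of i.i.d. seasons with market size $O(n^{1/4})$.*

The construction hides the covariance between demand at high prices and demand at the lowest price. To learn it quickly, the seller must concentrate time on few prices or post prices out of order. We make both costly.

*Proof* Let $K:=4\lceil n^{1/4}\rceil$, $L:=\log K$, $\epsilon:=1/(KL)$ and $\tau:=1/(2K)$. There are $K+1$ prices, and the reference allocation is $t^0:=(\tau,\dots,\tau,1/2)$. A small absolute constant $\delta$ is chosen below; $c$ and $C$ do not depend on it.

**Step 1** (Smooth seasons and prices). For $\omega\in\{-1,1\}^{K/4}\cup\{0\}$, set $z_{2l-1}:=\omega_l$ and $z_{2l}:=-\omega_l$, with $z_k:=0$ for $K/2<k\le K$. A *smooth season* draws a uniform sign $\theta$ and has
$$\lambda_k=1+k/K-\theta\epsilon z_k\quad(k\le K),\qquad\lambda_{K+1}=4+\theta.$$
These rates are non-decreasing in the index and lie in $[1,5]$.

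For $\omega=0$ and $t=t^0$, let $\sigma_j:=\mathbb Ee^{-H_j}\in[e^{-4},1]$. Put $h_k:=1+k/K$ for $k\le K$, and
$$h_{K+1}:=\frac{3e^{-3/2}+5e^{-5/2}}{e^{-3/2}+e^{-5/2}},\qquad h_{K+2}:=\infty.$$
Define the prices through
$$w_j:=\frac{e^{-4}}{\sigma_j}\Big(\frac1{h_j}-\frac1{h_{j+1}}\Big).$$
Then $\sum_jw_j\le1$, $w_j\asymp1/K$ for $j<K$, and $w_K\asymp w_{K+1}\asymp1$. By (1), every coordinate of the mean gradient at $t^0$, for $\omega=0$, equals $h_i\sum_{j\ge i}w_j\sigma_j=e^{-4}$.

**Step 2** (Step seasons). Let $A$ be a power of two with $4\le A\le\delta K$. For $m\le K$, the *step season* $(A,m)$ has $\lambda_i=A\mathbb 1_{[i\ge m]}$. Define
$$U_m:=\sum_{j\ge m}w_j\exp\Big(-A\sum_{i=m}^jt_i^0\Big).$$
Give these seasons the weights $\alpha_1:=1/U_1$ and, for $2\le m\le K$,
$$\alpha_m:=\frac1{U_m}-\frac{e^{-A\tau}}{U_{m-1}}=\frac{w_{m-1}}{U_m(U_m+w_{m-1})}.$$
At $t^0$, coordinate $i\ge m$ of the gradient of season $(A,m)$ is $Ae^{-A\tau(i-m)}U_i$. The weighted sum over $m$ telescopes to $A$ for $i\le K$, and is at most $A$ for $i=K+1$. Add the season $(0,\dots,0,1)$, with a weight at most $CA$, so that the last coordinate also equals $A$.

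For $m\le K$, the terms of $U_m$ with $j\le K$ and $j-m+1\le2K/A$ show that $U_m\ge c/A$. For $m\le K/2$, a geometric sum gives $U_m\le C/A+e^{-A/4}\le C/A$. So the total weight at scale $A$ is at most $CA^2$, and
$$\sum_m\alpha_mU_m\le CA,\qquad\alpha_1\ge cA,\qquad\alpha_m\ge cA^2/K\quad(m\le K/2).\tag{3}$$

Population $\omega$ gives probability $1/2$ to smooth seasons. At each scale $A$, it turns the weights into probabilities by the factor $c_0/(LA^2)$. The absolute constant $c_0$ is chosen so that these probabilities total at most $1/2$. All remaining seasons have zero demand.

Write $f_\omega(t)$ and $V_\omega(a)$ for the population means of $f_\lambda(t)$ and of the revenue of calendar $a$. All coordinates of $\nabla f_0(t^0)$ are equal and positive. With $H_j^0$ the value of $H_j$ at $t^0$, it follows that
$$f_0(t^0)-f_0(t)\ge\mathbb E_0\sum_jw_j\Psi(H_j,H_j^0),\tag{4}$$
where $\Psi(h,h'):=e^{-h}-e^{-h'}+e^{-h'}(h-h')\ge0$. Equality holds if $\sum_it_i=1$.

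**Step 3** (Cost of deviating). For a calendar $a$ with allocation $t$, put $t(u):=\int_0^ua$ and
$$r(a):=f_0(t^0)-V_0(a),\qquad D(a):=\int_0^1t_{K+1}(u)\sum_{k\le K}a_k(u)\,du,\qquad t_*:=\frac8{\delta K}.$$
We claim that
$$D(a)\le Cr(a),\qquad\sum_{k\le K/2}t_k^2\,\mathbb 1_{[t_k\ge t_*]}\le CL\,r(a).\tag{5}$$

By (4), $r(a)\ge f_0(t)-V_0(a)$. The right side is the mean difference between the highest and the first requested price. In a smooth season, with probability at least $e^{-5}D(a)$, there are exactly two requests: the first at $p_{K+1}$ and the second at a higher price. The difference is then at least $w_K$. This proves the first claim.

For the second, fix $A$, let $R:=\lceil K/A\rceil$, and call $k\le K/2$ *heavy* if $t_k\ge4/A$. Associate with a heavy $k$ the pairs $(m,j)$ such that $m\ge1$ and $k-R<m\le k\le j<k+R$. For such a pair, season $(A,m)$ has $H_j^0\le2$ and $H_j\ge4$. Therefore
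$$\Psi(H_j,H_j^0)\ge cH_j=cA\sum_{i=m}^jt_i.$$
By (3), the pairs associated with $k$ satisfy $\sum\alpha_mw_j\ge c$. So scale $A$ contributes at least $\frac c{LA}\sum_{k\text{ heavy}}t_k$ to (4). Every $t_k\ge t_*$ with $k\le K/2$ is heavy at some available scale $A\le8/t_k$. Summing over scales proves the second claim.

**Step 4** (Value of knowing $\omega$). For $\omega\ne0$, let $t_k^\omega:=\tau(1+z_k)$ and $t^\omega_{K+1}:=1/2$. The perturbations cancel in pairs. Hence $|H_j-H_j^0|\le A/K$ in step seasons of scale $A$, and $|H_j-H_j^0|\le C/K$ in the smooth seasons of population $0$. For $|h-h'|\le1$ we have $\Psi(h,h')\le e^{-h'}(h-h')^2$. By (3) and (4),
$$f_0(t^0)-f_0(t^\omega)\le\sum_A\frac{CA}{LK^2}+\frac C{K^2}\le C\delta\epsilon+\frac C{K^2}.$$

Now change the population from $0$ to $\omega$, keeping $t^\omega$. In smooth seasons, $\mathbb Ee^{-H_j}$ changes by $O(\epsilon^2)$ for $j\le K$. For $j=K+1$, it is multiplied by $\cosh(1/2-\epsilon/4)/\cosh(1/2)\le1-c\epsilon$. So there is an absolute $c_1>0$ such that, for small $\delta$ and large $K$,
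$$f_\omega(t^\omega)\ge f_0(t^0)+c_1\epsilon.\tag{6}$$

**Step 5** (Information). Put $\beta:=(-\epsilon z_1,\dots,-\epsilon z_K,1)$, so that a smooth season has $\lambda=\bar\lambda+\theta\beta$. Given no sale before time $u$, the conditional mean of $\lambda_i$ is
$$\nu_i(u)=\bar\lambda_i-\beta_i\tanh\langle t(u),\beta\rangle\ge1.$$
Let $\omega^l$ be $\omega$ with its $l$th sign reversed, and let $\nu_i'$ be the corresponding mean. Then
$$|\nu_i-\nu_i'|\le2\epsilon\big(t_{K+1}(u)+\epsilon\big)\mathbb 1_{[i\in\{2l-1,2l\}]}+2\epsilon(t_{2l-1}+t_{2l}).$$
The divergence between the two laws of the first sale is the integral of the survival probability times $\sum_ia_i[\nu_i\log(\nu_i/\nu_i')-\nu_i+\nu_i']$. It is therefore at most $\int\sum_ia_i(\nu_i-\nu_i')^2$. Mixing in the other seasons, which do not depend on $\omega$, cannot increase it. By (5), the one-season laws $P_\omega^a$ satisfy
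$$\sum_l\mathrm{KL}(P_\omega^a,P_{\omega^l}^a)\le C\epsilon^2\Big(D(a)+\epsilon^2+\sum_{k\le K/2}t_k^2\Big)\le C\epsilon^2\big(t_*+Lr(a)\big).\tag{7}$$

**Step 6** (Conclusion). The revenue of calendar $a$ is $\int_0^1\sum_ip_ia_i(u)\lambda_ie^{-\langle t(u),\lambda\rangle}du$. Its first derivatives in $\lambda$ are bounded by $2t_k$, and its second derivatives by $3t_kt_{k'}$. Consequently
$$V_\omega(a)\le f_0(t^0)-r(a)+\epsilon\sum_kz_k\ell_k(a)+C\epsilon^2,\tag{8}$$
where $\ell_k$ does not depend on $\omega$ and $|\ell_k(a)|\le Ct_k$. By (5), the terms with $t_k\ge t_*$ contribute at most $C\epsilon Lr(a)/t_*\le C\delta r(a)$. Fix $\delta$ so that this is at most $r(a)/2$ and (6) holds.

Draw $\omega$ uniformly from $\{-1,1\}^{K/4}$. Let $a^s$ be the calendars that the strategy uses, and put $\rho:=\mathbb E\sum_sr(a^s)$. Summed over seasons, the terms with $t_k<t_*$ in (8) have the form $\epsilon\sum_l\omega_lX_l$. Here $X_l$ is a function of the history, and $|X_l|\le Cnt_*$. If $P_\omega$ is the law of the history, then
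$$\mathbb E[\omega_lX_l]\le Cnt_*\,\mathbb E\,\mathrm{TV}(P_\omega,P_{\omega^l}).$$
Pinsker's inequality, Cauchy–Schwarz, the chain rule and (7) now give
$$\epsilon\sum_l\mathbb E[\omega_lX_l]\le Cn\epsilon\,t_*\sqrt{K\epsilon^2(nt_*+L\rho)}\le\frac{C_\delta}Ln\epsilon\sqrt{1+\frac\rho{n\epsilon}}\le\frac{C_\delta}L(n\epsilon+\rho).$$
The middle inequality uses $n\le K^4$. Together with (6) and (8), this yields
$$\mathbb E\mathcal R_n\ge c_1n\epsilon+\frac\rho2-Cn\epsilon^2-\frac{C_\delta}L(n\epsilon+\rho)\ge\frac{c_1n\epsilon}2$$
for large $n$. Some $\omega$ attains at least this average. □

A second unit changes the problem, because the stock level can now remember whether an early, cheap offer was accepted.

**Theorem 3** *Fix $x\ge2$ and $\delta\in(0,1)$. For every sufficiently large $n$ there is a set of at most $C_\delta\log n$ prices such that every strategy has*
$$\mathbb E\mathcal R_n^{\rm tab}\ge n^{1-\delta}$$
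*for some distribution of i.i.d. seasons with market size at most $n^{C_\delta}$.*

*Proof* **Step 1** (Instances). Let
$$j:=\lceil(\delta/5)\log n\rceil,\qquad S:=j\lceil4e^{10/\delta}\rceil,\qquad\rho:=c_0e^{-2j},$$
where $c_0$ is a small absolute constant. The prices are $p_1=1$, $p_2=1/3$, and $S$ distinct *signal prices* below $\rho^2/x$. A season is described by signs $y,z_1,\dots,z_S$. With $R_k:=3^k/\rho$, its rates are
$$\lambda_1=\rho(1+y/2),\qquad\lambda_2=3\rho(1-y/2),\qquad\lambda_{2+k}=R_k(2-z_k).$$
These are non-decreasing in the index and at most $n^{C_\delta}$.

The $z_k$ are independent and uniform. For each $j$-element set $J\subseteq\{1,\dots,S\}$, population $J$ has $y=\prod_{k\in J}z_k$. In population $0$, $y$ is an independent uniform sign.

**Step 2** (A good table). Post each signal price $k\in J$ for time $1/R_k$, shutting off demand if a sale occurs. This takes time at most $\rho/2$. Afterwards, post $p_1$ when the stock is $x$, and $p_2$ otherwise.

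Let $I$ indicate that no signal sale occurred. In population $J$,
$$\mathbb E[yI]=(e^{-2}\sinh1)^j\ge e^{-2j}.$$
At least one unit remains after the signals. Counting only the next sale, the table earns at least
$$\rho\,\mathbb E[1+y(2I-1)/2]-C\rho^2\ge\rho+\rho e^{-2j}-C\rho^2.$$

In population $0$, every policy earns at most $\rho+C\rho^2$. Indeed, signal sales earn at most $\rho^2$, and the remaining revenue rate is $\rho[a_1+a_2+y(a_1-a_2)/2]$. Except with probability $C\rho$, the actions and the stock agree with those of a process with no sales at $p_1$ or $p_2$. That process is independent of $y$.

**Step 3** (Indistinguishability). Fix a policy. Let $M_k$ be its number of sales at signal price $k$. Let $u_k:=R_k\int a_{2+k}$, the integral being taken while stock remains. The likelihood of the observations factorizes over $y,z_1,\dots,z_S$. In population $0$, these signs are therefore independent given the observations, and $z_k$ has conditional mean
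$$m_k=\tanh\big(u_k-\tfrac12M_k\log3\big).$$
Writing $m_0$ for the conditional mean of $y$, the likelihood ratio of population $J$ to population $0$ is $1+m_0\prod_{k\in J}m_k$.

With $U:=\sum_ku_k$, we have $\sum_{k\ge1}|m_k|\le U+x$. Moreover, $U$ is at most the integrated sales intensity. By a time change, that integral is stochastically bounded by a sum of $x$ independent unit exponentials. So the one-season laws satisfy
$$\sum_J\mathrm{TV}(P_J^\pi,P_0^\pi)\le\mathbb E_0\frac{(U+x)^j}{j!}\le2^j\,\mathbb E_0e^{(U+x)/2}\le2^j4^x.$$

There are $\binom Sj\ge(S/j)^j\ge4^jn^2$ sets $J$. Couple the histories season by season. On average over $J$, their distance from the history in population $0$ is at most $4^x2^{-j}/n$. Total revenue is at most $nx$. For large $n$ and some $J$, the strategy therefore earns at most $n(\rho+C\rho^2)+1$.

Its regret is at least $n\rho(e^{-2j}-C\rho)-1$. For small $c_0$, this is at least $cne^{-4j}-1$, which exceeds $n^{1-\delta}$ for large $n$. □

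## 5 Extension

For $x\ge2$, Theorem 3 excludes every bound of the form $\mathrm{poly}(\kappa)\Lambda^{o(1)}n^\alpha$ with $\alpha<1$, where $\Lambda$ bounds the market size. We now show that a polynomial factor in $\Lambda$ suffices.

We also treat the *Bernoulli model* of Avramidis and den Boer (2021). There a season has $T$ periods, and posting $p_i$ in a period sells one unit with probability $\lambda_i$, independently of earlier periods. We again allow an arbitrary sequence of monotone vectors $\lambda^s$.

**Theorem 4** *Let $x\ge1$, $\delta\in(0,1)$ and $n\ge2$. Suppose that all market sizes are at most a known $\Lambda\ge1$. There is a strategy such that, for every such sequence of demand vectors,*
$$\mathcal R_n\le C_{x,\delta}\,\Lambda^{x+C_\delta}\sqrt{\log(\kappa+1)}\;n^{3/4+\delta}.$$
*The same holds in the Bernoulli model with $\Lambda:=T$.*

Put $h_i:=\lambda_i$ in the Poisson model and $h_i:=-\log(1-\lambda_i)$ in the Bernoulli model. In the latter we may assume $\lambda_i<1$, by continuity. Index the shutoff action by $0$, with $h_0:=0$. An allocation $t$ produces no sale with probability
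$$\Phi_t:=e^{-\langle t,h\rangle}.$$
Bernoulli allocations are integer vectors with sum at most $T$.

A *pattern* divides the season into $d$ slots of given lengths, possibly zero. Assigning one price, or shutoff, to each slot gives a function $\Phi_t$, which we call a *test* of that pattern. The *weight* of a linear combination is the sum of the absolute values of its coefficients. Approximations below are uniform over the admissible demand vectors.

We first show that logarithmically many slots suffice (Proposition 3). We then show that a short list of tests controls all of them (Proposition 4).

**Proposition 3** (Few slots) *There is an absolute $C_1\ge1$ with the following property. For $0<\eta<1/(2C_1)$, there are at most $2^d$ patterns, each with*
$$d\le\frac C\eta\log\frac{\Lambda}\eta+\Big\lceil\frac{\log n}{\log(1/(C_1\eta))}\Big\rceil\tag{9}$$
*slots, such that every $\Phi_t$ is within $e/n$ of a combination of their tests of weight at most $C^d$.*

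*Proof* **Step 1** (Bands). Partition the season into bands, working backward from its end. In the Poisson model, the last band has length $\eta/\Lambda$. Each earlier band has length $\eta R$, where $R$ is the time that follows it. In the Bernoulli model, use lengths $\max\{1,\lfloor\eta R\rfloor\}$. Shorten the earliest band if necessary. There are $S\le(C/\eta)\log(\Lambda/\eta)$ bands.

Arrange $t$ with shutoff first and then decreasing prices, so that $h$ is non-decreasing over time. Let band $l$ have length $b_l$, following time $R_l$, and extreme rates $h_l^-\le h_l^+$. Put
$$\Delta_l:=b_l(h_l^+-h_l^-),\qquad Z:=\sum_lb_lh_l^-.$$
One-period bands have $\Delta_l=0$, and the last Poisson band has $\Delta_l\le\eta$. Summation by parts gives
$$\sum_l\Delta_l\le\eta+\eta\sum_{l<S}R_l(h_{l+1}^--h_l^-)\le\eta(1+Z).\tag{10}$$

**Step 2** (One band). Drop the index $l$. Let $t'$ be the allocation within the band, counting any shutoff time. We construct approximations $A_m$ to $\Phi_{t'}$. Start with $A_0:=e^{-bh^-}$, whose error is at most $A_0\min\{1,\Delta\}$.

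For $m\ge1$, take $\ell:=b/m$ in the Poisson model. In the Bernoulli model, take $\ell:=\lfloor b/m\rfloor$ if $m\le b$; if $m>b$, use one slot per period and set $A_m:=\Phi_{t'}$. Whenever $\ell$ is used, $b/(2m)\le\ell\le b/m$. For the indices $i$ used in the band, put
$$y_i:=1-e^{-\ell(h_i-h^-)}\in[0,\min\{1,\Delta/m\}].$$
Then $\Phi_{t'}=A_0\prod_i(1-y_i)^{t_i'/\ell}$. Define $A_m$ by truncating the power series of this product after total degree $m$.

Let $\gamma_j$ be the sum of the absolute coefficients of degree $j$. These sums are dominated by the coefficients of $(1-z)^{-2m}$, so $\sum_j\gamma_j2^{-j}\le4^m$. A monomial of degree $j\le m$, multiplied by $A_0$, expands into $2^j$ signed no-sale probabilities. Each uses $m$ slots of length $\ell$ and one leftover slot. Hence $A_m$ has weight at most $16^m$ and uses at most $m+1$ slots.

If $\Delta\le m/2$, the truncation error is at most $A_04^m(2\Delta/m)^{m+1}$. Otherwise it is at most $A_0(1+8^m)$. In both cases,
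$$|A_m-\Phi_{t'}|\le A_0C^m\min\{1,\Delta/m\}^{m+1}.$$
Set $D_0:=A_0$ and $D_m:=A_m-A_{m-1}$. For an absolute $C_1$, it follows that
$$\Phi_{t'}=\sum_{m\ge0}D_m,\qquad|D_m|\le A_0\frac{(C_1\Delta)^m}{m!}.$$

**Step 3** (All bands). Multiply these series over the bands. Keep the terms $\prod_lD_{l,m_l}$ with $\sum_lm_l\le J$, where $J$ is the ceiling in (9). By (10), the error is at most
$$e^{-Z}\sum_{j>J}\frac{(C_1\eta(1+Z))^j}{j!}\le e(C_1\eta)^J\le\frac en.$$
Let $d:=S+J$. The retained terms expand into products $\prod_lA_{l,m_l}$ with $\sum_lm_l\le J$. Each index vector determines a pattern with at most $d$ slots, independently of $t$. There are $\binom{S+J}J\le2^d$ such vectors, and the total weight is at most $C^d$. □

For a distribution $\nu$ of demand vectors, write $\nu F:=\int F\,d\nu$.

**Proposition 4** (Few tests) *Fix the patterns of Proposition 3 and an integer $L\ge1$, and put $N:=\binom{L+d}d$. For every distribution $\nu$ there is a distribution $q_\nu$ on tests such that, for every distribution $\mu$ and every test $F$,*
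$$|\mu F-\nu F|\le N2^{-L}+N4^d2^{L/2}\Big(\mathbb E_{F'\sim q_\nu}(\mu F'-\nu F')^2\Big)^{1/2}.$$

*Proof* Fix a pattern with lengths $\ell_1,\dots,\ell_d$. Given $h$, monotonicity lets us define independent variables $v_r\in\{0,\dots,\kappa\}$ with $\mathbb P(v_r\ge i)=e^{-\ell_rh_i}$. The tests of the pattern are then the probabilities of the orthants $O=\{v_1\ge i_1,\dots,v_d\ge i_d\}$. We use $\mu$ and $\nu$ also for the induced laws of $v$.

Build a tree of triples $(Q,r,l)$, where $Q$ is a box. The root is the whole grid, with $r=1$ and $l=0$. A node is a leaf if $r=d+1$ or $l=L$. Otherwise, let $m$ be a median of $v_r$ under $\nu$ restricted to $Q$, chosen arbitrarily if $\nu(Q)=0$. The children are
$$(Q\cap\{v_r<m\},r,l+1),\quad(Q\cap\{v_r>m\},r,l+1),\quad(Q\cap\{v_r\ge m\},r+1,l).$$
Every node has $\nu(Q)\le2^{-l}$. Pascal's recursion shows that there are at most $2^LN$ leaves.

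Given $O$, descend to the second child when $i_r>m$, and to both other children otherwise. This reaches at most $N$ leaves, whose boxes are disjoint and cover $O$. Each such box either lies in $O$ (if $r=d+1$) or has $\nu(Q)\le2^{-L}$. In both cases,
$$|(\mu-\nu)(O\cap Q)|\le2^{-L}+|(\mu-\nu)(Q)|.$$

By inclusion–exclusion, each box probability is a signed sum of at most $2^d$ tests. List these tests, with multiplicity, over all leaves and all patterns. The list has at most $4^d2^LN$ entries, and the bound for a given $O$ uses at most $2^dN$ of them. Let $q_\nu$ be uniform on the list, and apply Cauchy–Schwarz. □

*Proof of Theorem 4* **Step 1** (From policies to tests). We claim that every $V^\pi$ is within $W_0/n$ of a signed mixture of functions $\Phi_t$ of weight at most
$$W_0:=C_{x,\delta}\Lambda^xn^{\delta/3}.$$

In the Bernoulli model it suffices to consider deterministic policies. There are at most $(T+1)^x$ sales paths. Writing $\lambda_i=1-e^{-h_i}$ expresses each path probability as a signed sum of at most $2^x$ functions $\Phi_t$. This proves the claim, with no error.

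In the Poisson model, integrate over the times and prices of the sales. This expresses $V^\pi$ as a mixture of functions $\lambda_{i_1}\cdots\lambda_{i_k}\Phi_t$, with $k\le x$ and $t\in\mathcal A$. Its total weight is at most $\sum_kk/k!\le e$. Put
$$r:=\lceil3x/\delta\rceil,\qquad\beta:=\frac{n^{-1/r}}{2r\Lambda},\qquad\beta':=\frac\beta{xr}.$$
Replace each factor $\lambda_i$ by
$$\frac1{\beta'}\sum_{m=1}^r\frac{(1-e^{-\beta'\lambda_i})^m}m\in[(1-1/n)\lambda_i,\ \lambda_i].$$
Then multiply the product by $1-(1-e^{\beta\langle t,\lambda\rangle})^r$, which is within $1/n$ of one. The total error is at most $(x+1)\Lambda^x/n$.

After expansion, every term is a no-sale probability whose allocation is $(1-m\beta)t$, for some $1\le m\le r$, plus extra time at most $xr\beta'=\beta$. These allocations lie in $\mathcal A$. The weight is at most $2^r(2^{r+1}/\beta')^x$, which proves the claim.

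By Proposition 3, each policy therefore has coefficients $c_F^\pi$, indexed by tests, such that
$$\Big|V^\pi-\sum_Fc_F^\pi F\Big|\le\zeta:=\frac{4W_0}n,\qquad\sum_F|c_F^\pi|\le W:=W_0C^d.\tag{11}$$

**Step 2** (Reduction to a prior). By coupling, regret is Lipschitz in the sequence of demand vectors, uniformly over strategies. It thus suffices to treat a sufficiently fine finite net of sequences. The set of regret vectors of strategies on this net is convex. By the minimax theorem, it suffices to bound the expected regret for each prior on the net, using a strategy that knows the prior.

Below we speak of optimal policies. If a supremum is not attained, a near-optimal policy changes the bound by an arbitrarily small amount.

Let $\pi^*$ be optimal in hindsight for the random sequence. Given the sequence, draw an auxiliary variable $\Theta$. It equals $\mathrm{sign}(c_F^{\pi^*})F$ with probability $|c_F^{\pi^*}|/W$, and it is the zero function with the remaining probability. There are at most $2^d(\kappa+1)^d$ tests, so the entropy of $\Theta$ is at most $\mathcal H:=4d\log(\kappa+1)$.

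Let $\nu_s$ be the law of $\lambda^s$ given the history before season $s$. Let $\mu_s$ be its law given that history and $\Theta$. With probability $\gamma:=n^{-1/4}$, the strategy draws a test from $q_{\nu_s}$, posts its prices, and observes whether any sale occurs. Otherwise it uses an optimal policy for $\nu_s$.

**Step 3** (Regret and information). Write $\mathbb E_s$ for expectation given the history before season $s$. By (11),
$$\mathbb E_sV^{\pi^*}(\lambda^s)\le W\,\mathbb E_s[\mu_s\Theta]+\zeta,\qquad W\,\mathbb E_s[\nu_s\Theta]\le\sup_\pi\nu_sV^\pi+\zeta.$$
So the expected regret in season $s$ is at most $\gamma x+2\zeta+W\,\mathbb E\max_F|\mu_sF-\nu_sF|$.

Put $E_s:=\mathbb E\,\mathbb E_{F\sim q_{\nu_s}}(\mu_sF-\nu_sF)^2$. When test $F$ is used, the no-sale indicator has mean $\nu_sF$ given the history, and mean $\mu_sF$ given $\Theta$ as well. By Pinsker's inequality, season $s$ carries conditional mutual information at least $2\gamma E_s$ about $\Theta$. The chain rule gives $\sum_sE_s\le\mathcal H/(2\gamma)$.

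Apply Proposition 4 with $L:=\lceil\frac14\log_2n\rceil$, and then Cauchy–Schwarz:
$$\mathbb E\mathcal R_n\le\gamma nx+2n\zeta+WN\Big(n2^{-L}+4^d2^{L/2}\sqrt{n\mathcal H/\gamma}\Big)\le C_xW_0C^dN\sqrt{\log(\kappa+1)}\;n^{3/4}.$$

**Step 4** (Choice of $\eta$). The binomial theorem gives $N\le(1+\delta/2)^L(1+2/\delta)^d$. Hence $C^dN\le B_\delta^{\,d}\,n^{\delta/3}$, where $B_\delta$ depends only on $\delta$.

Choose $\eta$, depending only on $\delta$, so small that $\log(1/(C_1\eta))\ge(3/\delta)\log B_\delta$. Then (9) gives $B_\delta^{\,d}\le C_\delta\Lambda^{C_\delta}n^{\delta/3}$. Substituting the value of $W_0$ completes the proof. □

**Remark 1** We have not shown that the exponent $3/4$ is optimal for a fixed market size, since the instances of Theorem 2 have market size growing with $n$. We also do not know whether Theorem 4 can be attained efficiently, or whether the exponent in Theorem 1 is optimal for $x\ge2$.
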